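# Amplifying census noise: Exponential worst-case error of BlueDown on deep hierarchies

Claude

*Autonomous unpublished manuscript*

**BlueDown turns differentially private census measurements into consistent, non-negative tables, and on 2020 data it is more accurate than the deployed TopDown algorithm. We show that in the worst case it is exponentially less accurate. Consider histograms with $m\ge4$ buckets and a total, subject to non-negativity and structural zeros, on trees of depth $h$ with at most $m+1$ children per node. With arbitrary noise levels up to a large bound $\sigma$, BlueDown's worst-case expected error at a node is $\Theta_m(\gamma_m^h\sigma)$, where $\gamma_m$ is the diameter of the regular $m$-gon with unit sides. TopDown's error is at most linear in $h$. An exponential gap also occurs for the full 2020 redistricting workload, under any budget allocation shared by all nodes, once the noise is large enough. Finishing the regression before enforcing non-negativity restores a linear bound. Our examples are synthetic, unbalanced trees and do not contradict the gains measured in 2020 data.**

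The 2020 U.S. Census protected respondents by adding noise to counts at every node of a geographic tree. The TopDown algorithm (1) then made those counts consistent and non-negative, one level at a time. Ghazi, Kamath, Kumar, Manurangsi and Sealfon (2) improved on it with BlueDown. Their algorithm first computes the best linear unbiased estimator (BLUE) of each node from the measurements in its subtree. It then runs a TopDown-style pass on these estimates, weighted by their full covariance matrices.

The regression underlying BlueDown is provably optimal among linear unbiased estimators. The constrained pass is a heuristic, and its authors leave open how much accuracy it can lose. Some loss is unavoidable, since non-negativity can cost a logarithmic factor on individual queries (3). We know of no earlier worst-case bound, upper or lower, for the complete algorithm.

We show that the loss can be exponential in the depth of the tree, and we determine the base of the exponential for histograms. TopDown is stable on the same inputs. The instability therefore enters with the bottom-up information that gives BlueDown its empirical advantage.

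### How the top-down pass amplifies error

Once a parent's counts are fixed, its error has to be divided among its children. BlueDown prices each child's share by asking how cheaply the child's descendants could absorb it in an unconstrained regression.

The descendants may be unable to absorb it. Suppose a block may contain housing types 1 and 2 but happens to be empty. The regression regards an error of the form $(+1,-1)$ in that block as cheap, whereas non-negativity forbids it. Error sent toward this block stays behind and is divided again at the next level.

With four buckets, two successive divisions can be

$$(1,1,-1,-1)=(2,0,0,-2)+(-1,1,-1,1),$$
$$(2,0,0,-2)=(2,-2,2,-2)+(0,2,-2,0).$$

In each line, the second summand goes to populated leaves. The first goes to a child whose empty leaves appear able to absorb it. After two levels the error is a permutation of twice the original, and the pattern can repeat.

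### The exact rate for histograms

Suppose each node measures $m$ buckets and their total, with noise of standard deviation at most $\sigma$. Define

$$\gamma_m=\frac{\sin(\pi\lfloor m/2\rfloor/m)}{\sin(\pi/m)}.$$

| $m$ | 2, 3 | 4 | 5 | 6 | 8 | large |
|---|---|---|---|---|---|---|
| $\gamma_m$ | $1$ | $\sqrt2$ | $(1+\sqrt5)/2$ | $2$ | $2.613\ldots$ | $\sim m/\pi$ |

**Matching bounds.** The configuration used in (2) fits child totals first and full tables second. For $m\ge4$ and at most $m+1$ children per node, its worst-case error is of order $\gamma_m^h\sigma$ for large $\sigma$, up to constants depending on $m$ (Theorems 2 and 3, Supplementary Materials). With two or three buckets the growth is subexponential.

**Robustness.** The lower bound still holds if the totals-first pass is removed. Every rate below $\gamma_m$ is attained with variances whose ratios are bounded independently of the depth.

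**Shallow trees.** If variances may differ widely, six levels already give a polynomial gap. BlueDown can have error $\Omega(m^{4.5}\sigma)$ on an instance where TopDown has error $O(m^2\sigma)$.

### The redistricting workload

Exponential growth also occurs with the 2,603 queries of the 2020 redistricting data. Fix any positive allocation of budget among the query types, use it at every node, and let the noise scale $\sigma$ be large enough. There are binary trees on which BlueDown's error is at least $c\lambda^h\sigma$ for some $\lambda>1$, while TopDown's is $O(h\sigma)$ (Theorem 4).

In this example the counts are so large that, with high probability, no inequality constraint binds. The cause is the totals-first pass. Once the total of a leaf with a single housing type is fixed, that leaf cannot absorb any error in the housing-type counts. It is stated in (2) that the top-down pass reduces to the BLUE when inequalities and integrality are absent. That holds for the single-pass program, but it fails for the two-pass configuration.

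### Restoring stability

On histograms, a TopDown step with exact measurements never increases the $\ell_1$ error of the buckets and total taken together. Noise therefore accumulates only additively.

This suggests a repair. First compute the full BLUE by the algorithm of (2). Then run histogram TopDown on the result with unit weights. For any workload the error is at most linear in the depth, and apart from rounding the procedure returns the BLUE whenever the BLUE is non-negative (Theorem 1).

### Outlook

BlueDown's worst-case accuracy can be improved by an exponential factor. The growth we exhibit matters most for the deeper or less regular hierarchies to which the method might be exported. We analyzed the algorithm as specified in (2) and ran no experiments, so we do not know whether the repair preserves BlueDown's gains on sparse census tables. The exact rate for workloads with crossing marginals also remains open.

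---

# Supplementary Materials

## Materials and Methods

**Instances.** The geographic tree has depth $h$ and at most $\Delta$ children per node. There is a set $B$ of $m$ buckets. Each leaf $v$ has a public nonempty set $S_v\subseteq B$ of allowed buckets, and the others are structural zeros. An internal node allows the union of its children's sets.

The true counts $x_v^\star$ are non-negative integer vectors supported on $S_v$, and children sum to their parent. The total at the root is public. We impose no occupancy bounds, although Theorem 4 permits them.

**Measurements.** Each query receives independent centered discrete Gaussian noise of variance at most $\sigma^2$, where $\sigma\ge1$. Its *weight* is its inverse variance. The *histogram workload* measures each bucket and the total at every node. The *redistricting workload* consists of the eleven query types in Tables S1 and S2 of (2).

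**BlueDown.** We follow §7 of the supplement to (2). Let $q_v$ be the quadratic form that sums the weighted squares of the queries at $v$. For $e\in\mathbb R^{S_v}$, set

$$\Lambda_v(e)=q_v(e)+\min\Big\{\sum_{u\in\mathrm{child}(v)}\Lambda_u(e_u):\ e_u\in\mathbb R^{S_u},\ \sum_u e_u=e\Big\},$$

with $\Lambda_v=q_v$ at leaves. The bottom-up pass computes the subtree BLUE $\hat z_v$, whose inverse covariance on $\mathbb R^{S_v}$ is $\Lambda_v$.

At the root $\mathrm{rt}$, BlueDown minimizes $\Lambda_{\mathrm{rt}}(z-\hat z_{\mathrm{rt}})$ over non-negative $z$ with the public total. A *step* at a parent $p$ with released value $\hat x_p$ chooses vectors $z_u\in\mathbb R_{\ge0}^{S_u}$ with $\sum_uz_u=\hat x_p$.

- A *one-pass* step minimizes the FULL objective $\sum_u\Lambda_u(z_u-\hat z_u)$.
- A *two-pass* step first minimizes the TOTAL objective $\sum_uc_u(\mathbf 1^\top(z_u-\hat z_u))^2$. It then minimizes the FULL objective with the resulting totals fixed.

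Our results hold for all positive, data-independent $c_u$, and hence for every value of the regularization parameter in (2). The *standard schedule*, used in (1, 2), takes two passes at every step except those producing the deepest level.

After each optimization a rounder moves every entry by at most 1 while preserving the constraints. We assume nothing else about it.

**TopDown.** TopDown has the same structure. Its objectives are the weighted squared residuals of the children's own measurements.

**Accuracy metric.** Write $e_v=\hat x_v-x_v^\star$. We measure $\mathbb E\|e_v\|_1$.

## Supplementary Text

In §1 we record two standard facts. In §2 we express a step as a network flow problem. We prove the upper bounds in §3 and the matching lower bounds in §4. The redistricting workload is treated in §5, and §6 discusses related work. Sections 2–4 concern the histogram workload unless stated otherwise.

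### §1. Technical background

For $A\subseteq B$ write $e(A)=\sum_{j\in A}e_j$. Let $\mathbf 1_j$ be the $j$th unit vector, $Z$ the space of zero-sum vectors, and $\Pi$ the orthogonal projection onto $Z$. Write $\bar z=(z,-\mathbf 1^\top z)$, and index its last coordinate by $\bot$.

The *divergence* of a flow at a vertex is its net outflow. Direct every edge with nonzero flow along that flow. The flow is *acyclic* if no directed cycle results.

**Fact 1 (flow decomposition; see (5)).** An acyclic flow with divergence $b$ is a sum of flows on simple directed paths from $\{b>0\}$ to $\{b<0\}$, of total weight $\|b\|_1/2$. A flow with zero divergence is a sum of flows on simple directed cycles.

**Fact 2.** There is an absolute constant $c_0>0$ such that $\mathbb E|X|\ge c_0\sqrt{\operatorname{Var}X}$ whenever $X$ is a linear combination of independent centered discrete Gaussians, each of variance at least 1.

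*Proof.* A discrete Gaussian $Y$ with scale $s$ satisfies $\mathbb Ee^{tY}\le e^{t^2s^2/2}$ (4). Hence $s\ge1$ and $\mathbb EY^4\le16s^4$. By Poisson summation each atom has mass at most $1/(s\sqrt{2\pi})$. Thus $\Pr[|Y|\le s/2]\le0.8$, and $\operatorname{Var}Y\ge s^2/20$. It follows that $\mathbb EY^4\le C(\operatorname{Var}Y)^2$. The same bound passes to $X$, and Hölder's inequality gives the claim. ∎

### §2. A top-down step as a flow problem

Give each node $u$ a weighted network $\mathcal N_u$ with terminals indexed by $S_u\cup\{\bot\}$.

- For a leaf, $\mathcal N_u$ is a star with one edge per terminal.
- For an internal node, identify the equally named terminals of the children's networks. Then attach a new terminal to each identified vertex by one edge.

The edge at terminal $j$ has the weight of the corresponding measurement at $u$, with $\bot$ corresponding to the total. The *energy* of a flow is the weighted sum of its squares. By induction, $\Lambda_u(e)$ is the least energy of a flow that enters the terminals in amounts $\bar e$. For TopDown, take $\mathcal N_u$ to be a star at every node.

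The *target* $\mu_u$ is $\overline{\hat z_u}$ for BlueDown. For TopDown it lists the noisy buckets and the negated noisy total. Each coordinate of $\mu_u-\overline{x_u^\star}$ has mean zero and variance at most $\sigma^2$, because a BLUE is no worse than the direct measurement. Therefore

$$\eta_p:=\sum_{u\in\mathrm{child}(p)}\|\mu_u-\overline{x^\star_u}\|_1\quad\text{satisfies}\quad\mathbb E\eta_p\le\Delta(m+1)\sigma.$$

To represent the step at $p$, create vertices $p_j$ for $j\in B\cup\{\bot\}$, with divergences given by $\overline{\hat x_p}$. Join $p_j$ to terminal $j$ of each child that has one, using a weightless *port* edge. Ports other than $\bot$ must carry non-negative flow.

Terminal $j$ of $u$ has divergence $-\mu_{u,j}$. For TopDown, the center of the star has divergence $\mathbf 1^\top\mu_u$. All other divergences are zero.

The ports of $u$ now carry $\bar z_u$, and the FULL pass minimizes the energy. The TOTAL objective is a weighted sum of squares of the flows on the edges of the $\mathcal N_u$ at their $\bot$ terminals.

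The root optimization has the same form. Give the root a dummy parent, and merge that parent's bucket vertices into one vertex whose divergence is the public total.

**Lemma 1.** Run the same step, with one or two passes, on two choices of parent value and targets. The difference of the two optimal flows is acyclic.

*Proof.* Suppose $f-f'$ has a directed cycle, and let $\chi$ be the unit flow around it. For small $\varepsilon>0$, the flows $f-\varepsilon\chi$ and $f'+\varepsilon\chi$ lie between $f$ and $f'$ on every edge. They are therefore feasible for their respective problems. On each edge of the cycle, the sum of the two squared flows strictly decreases.

If the step has two passes and the cycle meets an edge of the TOTAL objective, the sum of the two TOTAL objectives decreases, a contradiction. Otherwise any TOTAL objectives are unchanged. The ports form a forest, so the cycle contains a weighted edge. The sum of the energies then decreases, again a contradiction. ∎

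**Lemma 2.** Consider the unrounded output $z_u$ of a step.

(a) Changing the parent value by $g$ changes each coordinate of $\bar z_u$ by at most $\|g\|_1$.

(b) Changing the targets by a total of $\eta$ in $\ell_1$ changes each coordinate of $\bar z_u$ by at most $\eta$.

(c) For TopDown, the change in $\bar z_u$ has $\ell_1$ norm at most $\|\bar g\|_1$ in case (a), and at most $4\eta$ in case (b).

*Proof.* Decompose the difference flow into simple paths. Their total weight is $\|\bar g\|_1/2\le\|g\|_1$ in case (a), and at most $\eta$ in case (b).

For (c), a simple path visits the center of a star at most once. In case (a) its endpoints are among the $p_j$, so it uses at most two ports of $u$. In case (b) it can use one more port at each end. ∎

For a fixed child $u$ of $p$, let $G(e)$ be the error $z_u-x_u^\star$ when the targets are exact and the parent's error is $e$. Then $G(0)=0$. Lemma 2 and the rounding bound give

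$$e_u=G(e_p)+r,\qquad\|\bar r\|_\infty\le\eta_p+m.\tag{S1}$$

The root satisfies the same relation with the term $G(e_p)$ omitted.

### §3. Upper bounds

#### §3.1. TopDown and the repair

The *repaired algorithm* computes the full BLUE by Algorithm 3 of (2). It then runs histogram TopDown with unit weights, treating the BLUE's buckets and totals as measurements.

**Theorem 1.** On the histogram workload, under any schedule, TopDown satisfies

$$\mathbb E\|e_v\|_1\le6(h+1)\Delta(m+1)\sigma$$

at every node. The repaired algorithm satisfies the same bound for any workload whose BLUE has standard deviation at most $\sigma$ on every bucket and total. If rounding is omitted, it returns the BLUE whenever the BLUE is non-negative.

*Proof.* Lemma 2(c) gives $\|\bar e_u\|_1\le\|\bar e_p\|_1+4\eta_p+2m$. Sum this along the path from the root and take expectations. Only the bound on $\mathbb E\eta_p$ was used, so the argument also covers the repaired algorithm. A non-negative BLUE is feasible with objective zero at every step. ∎

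#### §3.2. An extremal norm

For $n\ge2$, define a norm on $\mathbb R^n$ by

$$\|e\|_\circ=\max_{0<|A|<n}\frac{|e(A)|}{\sin(\pi|A|/n)}.$$

Note that $\|e\|_\infty\le\|e\|_\circ$.

**Lemma 3.** Let $e'=G(e)$, $\tau=\mathbf 1^\top e$ and $\tau'=\mathbf 1^\top e'$. For either kind of step,

$$\|\bar e'\|_\circ\le\gamma_{m+1}\|\bar e\|_\circ\qquad\text{and}\qquad\|e'\|_\circ\le\gamma_m\|e\|_\circ+m^2(|\tau|+|\tau'|).$$

*Proof.* The difference between the optimal flows for parent errors $e$ and $0$ is acyclic. Its divergence is $\bar e$ on the vertices $p_j$ and zero elsewhere. Its restriction to the ports and network of $u$ has divergence $\bar e'$ on the $p_j$ and zero elsewhere.

Order all vertices topologically. The flow leaving an initial segment equals the sum of the divergences in it, and the restriction carries a part of that flow. Thus, in the induced order of the coordinates, every prefix sum of $\bar e'$ lies between zero and the corresponding prefix sum of $\bar e$.

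We prove both inequalities at once. For the first, put $(f,f',n,\epsilon)=(\bar e,\bar e',m+1,0)$. For the second, delete $\bot$ from the order and put $(f,f',n,\epsilon)=(e,e',m,|\tau|+|\tau'|)$. In both cases the prefix sums $P_k$ of $f$ and $P_k'$ of $f'$ satisfy

$$-\epsilon\le P'_k\le P_k+\epsilon,\qquad|P_n'|\le\epsilon.$$

Fix $A$, and let $D=\{k<n:k\in A,\ k+1\notin A\}$. Summation by parts gives

$$f'(A)\le\sum_{k\in D}P_k+n\epsilon\le\|f\|_\circ\sum_{k\in D}\sin\frac{\pi k}n+n\epsilon.$$

The set $D$ has no two consecutive elements, and $|D|\le\min(|A|,n-|A|)$.

Maximize the sine sum over sets of this size with no consecutive elements. If two successive elements differ by at least 3, one of them can move a step toward the other and closer to $n/2$. This increases the sum. A maximizer is therefore an arithmetic progression of difference 2, whose center $k_0$ is an integer. Its sum is

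$$\sin\frac{\pi k_0}n\cdot\frac{\sin(\pi|D|/n)}{\sin(\pi/n)}\le\gamma_n\sin\frac{\pi|A|}n.$$

The same argument bounds $-f'(A)$, using $D=\{k<n:k\notin A,\ k+1\in A\}$. Finally divide by $\sin(\pi|A|/n)\ge2/n$. ∎

#### §3.3. Controlling the totals

The part of a parent error $e$ that the child $u$ is unable to take has size

$$F=\sum_{j\notin S_u}|e_j|+\sum_{j\in S_u}(-e_j-x^\star_{u,j})_+.\tag{S2}$$

**Lemma 4.** In a two-pass step, $|\tau'|\le|\tau|+2F$.

*Proof.* Let $\tau_a$ be the total error of child $a$ at the optimum, and let $\tau_a^\circ$ be its total error at any feasible point. We claim that $\sum_a|\tau_a|\le\sum_a|\tau^\circ_a|$.

Contract each child's network to one vertex. The difference between the feasible point and the optimum has zero divergence, so it decomposes into directed cycles. A small move from the optimum along any one of them is feasible.

A cycle that changes totals raises one total $\tau_a$ and lowers another total $\tau_b$. Optimality of the TOTAL pass requires $c_a\tau_a\ge c_b\tau_b$, so $\tau_a<0$ implies $\tau_b<0$. Hence no cycle raises the sum over $I=\{a:\tau_a<0\}$. Therefore

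$$\sum_a|\tau_a|=\tau-2\sum_{a\in I}\tau_a\le\tau-2\sum_{a\in I}\tau^\circ_a\le\sum_a|\tau^\circ_a|.$$

Now give $u$ as much of each coordinate of $e$ as it can take. The remainder has $\ell_1$ norm $F$. Because the parent's value is feasible, the remainder can be shared among the siblings without changing its signs. At this feasible point, $\sum_a|\tau_a^\circ|\le(|\tau|+F)+F$. ∎

**Theorem 2.** On the histogram workload, BlueDown satisfies the following bounds at every node.

(a) Let $m\ge2$, $\gamma\ge\gamma_m$ and $\gamma>1$. Under the standard schedule, $\mathbb E\|e_v\|_1\le C_{m,\gamma}\,\Delta\sigma\gamma^h$. In particular one may take $\gamma=\gamma_m$ when $m\ge4$.

(b) Let $m\ge3$. Under any schedule, $\mathbb E\|e_v\|_1\le7(m+1)^2\Delta\sigma\gamma_{m+1}^h$.

*Proof.* (b) A zero-sum vector $f\in\mathbb R^{m+1}$ satisfies $\|f\|_1\le2\|f\|_\circ\le(m+1)\|f\|_\infty$. By (S1) and Lemma 3,

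$$\mathbb E\|\bar e_u\|_\circ\le\gamma_{m+1}\mathbb E\|\bar e_p\|_\circ+(m+1)^2\Delta\sigma.$$

Sum the geometric series, using $\gamma_{m+1}\ge\sqrt2$.

(a) By Lemma 2, the final one-pass step affects only the constant. Consider a path $v_0,v_1,\dots$ of two-pass steps from the root. Index errors, totals and true counts by depth, and let $F_t$ and $\eta_t$ refer to the step from $v_t$ to $v_{t+1}$. Put

$$V_t=\|e_t\|_\circ+\frac{2m^2}{\gamma-1}|\tau_t|.$$

Lemmas 3 and 4 and (S1) give

$$V_{t+1}\le\gamma V_t+C(F_t+\eta_t+1).\tag{S3}$$

We charge the terms $F_t$ to at most $2m$ times. Fix a bucket $j$. It contributes to the first sum in (S2) at most once, when it leaves the allowed set.

Let $s$ be the first time it contributes to the second sum. At any time $t$, its contribution to that sum is at most $x^\star_{t,j}-x^\star_{t+1,j}$, because $\hat x_{v_t}\ge0$. All its contributions to the second sum therefore total at most

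$$(-e_{s,j}-x^\star_{s+1,j})+x^\star_{s+1,j}=|e_{s,j}|.$$

So there is a list $\mathcal L$ of at most $2m$ times, with repetitions allowed, such that for every $t$,

$$\sum_{s<t}\gamma^{-s}F_s\le\sum_{s\in\mathcal L,\ s<t}\gamma^{-s}V_s.$$

Let $H=V_0+C\sum_s\gamma^{-s}(\eta_s+1)$. Unrolling (S3) gives

$$\gamma^{-t}V_t\le H+C\sum_{s\in\mathcal L,\ s<t}\gamma^{-s}V_s.$$

Induction along the list yields $\gamma^{-t}V_t\le(1+C)^{2m}H$ for every realization of the noise. Since $\mathbb EH=O_{m,\gamma}(\Delta\sigma)$, the claim follows. ∎

### §4. Matching lower bounds

**Theorem 3.** Let $m\ge4$. The following hold for BlueDown under any schedule, on histogram instances of depth $h\ge2$ with $\Delta\le m+1$.

(a) For every $h$ and every $\sigma\ge\sigma_0(m,h)$, some instance with variances in $[1,\sigma^2]$ has a node with

$$\mathbb E\|e_v\|_1\ge c\sqrt m\,\gamma_m^{h-1}\sigma,$$

where $c>0$ is an absolute constant.

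(b) For every $\gamma\in(1,\gamma_m)$ there are $\kappa,c>0$ with the following property. For every $h$ and every $\sigma^2\ge\kappa$, some instance with variances in $[\sigma^2/\kappa,\sigma^2]$ has a node with $\mathbb E\|e_v\|_1\ge c\gamma^h\sigma$.

#### §4.1. Projections from a regular polygon

For a partition $\mathcal P$ of $B$, let $Z(\mathcal P)$ be the space of vectors that sum to zero on every part. Call a pair $(\mathcal R,\mathcal U)$ *complementary* if $Z=Z(\mathcal R)\oplus Z(\mathcal U)$. Its *projection* $K$ applies $\Pi$ and then projects onto $Z(\mathcal R)$ along $Z(\mathcal U)$.

Identify $B$ with $\mathbb Z/m$. For an integer $a$, let $\mathcal P_a$ be the partition into the sets $\{k,a-k\}$, and let

$$\varphi_a(k)=\sin\frac{\pi(2k-a)}m.$$

Then $\varphi_a\in Z(\mathcal P_a)$ and $\|\varphi_a\|_2^2=m/2$. Put $s=\lfloor m/2\rfloor$.

**Lemma 5.** The pair $(\mathcal P_{a+1},\mathcal P_a)$ is complementary, and its projection sends $\varphi_{a+s}$ to $\gamma_m\varphi_{a+1}$.

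*Proof.* The space $Z(\mathcal P_a)$ consists of the vectors that are odd under $k\mapsto a-k$. A vector that is odd under both reflections is invariant under $k\mapsto k+1$. It is therefore constant, and so zero. The two reflections have two fixed points between them, so the dimensions add to $m-1$. Finally, the angle addition formula gives

$$\sin\frac\pi m\cdot\varphi_{a+s}=\sin\frac{\pi s}m\cdot\varphi_{a+1}-\sin\frac{\pi(s-1)}m\cdot\varphi_a.\qquad∎$$

The *polygon sequence* consists of these pairs for $a_t=t(1-s)$. Since $a_{t+1}+s=a_t+1$, its projections satisfy

$$K_t\cdots K_1\varphi_{a_1+s}=\gamma_m^t\varphi_{a_t+1}.\tag{S4}$$

#### §4.2. Realizing the projections

Take complementary pairs $(\mathcal R_t,\mathcal U_t)$ with projections $K_t$, and integers $\alpha_t\ge1$, for $1\le t\le h$. Put $\mathcal R_0=\{B\}$ and $\alpha_0=0$. We require that for each $1\le t<h$, either $\alpha_{t+1}>\alpha_t$ or $\mathcal R_t=\{B\}$.

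Given $Q>1$ and a positive integer $N$, build the following instance.

- The *spine* is a path $v_0,\dots,v_h$. The leaf $v_h$ has $N$ people in every bucket.
- For $1\le t\le h$, each non-singleton part of $\mathcal U_t$ gives a *populated* leaf sibling of $v_t$. It allows that part and has $N$ people in each allowed bucket.
- For $0\le t<h$, each non-singleton part of $\mathcal R_t$ gives an *empty* leaf child of $v_t$. It allows that part and has no people.
- The bucket measurements of $v_t$, and of the leaves from $\mathcal U_t$ and $\mathcal R_t$, have weight $Q^{\alpha_t}/\sigma^2$.
- Every total has weight $Q^{1+\max_t\alpha_t}/\sigma^2$.

Each node has at most $m+1$ children. Write $e_t=e_{v_t}$ and $\tau_t=\mathbf 1^\top e_t$.

We always choose $N$ last. By Lemma 2, all errors are bounded by an integrable random variable that does not depend on $N$. Events on which an error is at least a fixed multiple of $N$ therefore contribute $o(1)$ to expectations as $N\to\infty$.

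**Lemma 6.** For large $N$ and $1\le t<h$, there are random variables $\omega_t\ge0$ with $\mathbb E\omega_t\le C(\sigma/\sqrt Q+1)$ such that

$$\|e_t-K_te_{t-1}\|_1\le m|\tau_{t-1}|+CQ^{-1/2}\|e_{t-1}\|_1+\omega_t,$$
$$|\tau_t|\le|\tau_{t-1}|+CQ^{-1/2}\|e_{t-1}\|_1+\omega_t.$$

Here $C$ depends only on $m$.

*Proof.* Rescale the weights so that the buckets of $v_t$ have weight 1. First run the step with exact targets, no rounding, and a parent error $e\in Z$ with $\|e\|_1\le c_mN$, for a small constant $c_m$. Let $e'$ be the resulting error at $v_t$.

Consider the assignment that gives $K_te$ to $v_t$, splits $e-K_te\in Z(\mathcal U_t)$ among its populated siblings, and gives zero to its empty siblings. This assignment is feasible and all its totals are exact. It is therefore available to the FULL pass under either schedule.

In the definition of $\Lambda_{v_t}$, which ignores signs, we may split $K_te\in Z(\mathcal R_t)$ among the empty children of $v_t$. Hence $\Lambda_{v_t}(K_te)\le2\|K_te\|_2^2$, and the optimal flow has energy at most $C\|e\|_1^2$.

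Every edge of weight at least $Q$ thus carries $O_m(Q^{-1/2}\|e\|_1)$. Call quantities of this size *small*. In particular, all total errors are small. We draw two conclusions.

1. The errors of the empty siblings of $v_t$ are non-negative and have small totals, so they are small. Hence $e-e'$ is within a small distance of $Z(\mathcal U_t)$.
2. The vector $e'$ is within a small distance of $Z(\mathcal R_t)$. If $\mathcal R_t=\{B\}$, this only says that its total is small. Otherwise, the optimal flow splits $e'$ among the children of $v_t$. The shares of $v_{t+1}$ and its populated siblings are small, since their weights are at least $Q$. The other shares are supported on parts of $\mathcal R_t$ and have small totals.

It follows that $e'-K_te=(I-K_t)e'-K_t(e-e')$ is small.

For $t=1$, we may also displace the target of the empty leaf from $\mathcal R_0$ by $\bar\zeta$, for any $\zeta\in Z$. The same assignment still has TOTAL objective zero, and its energy rises by at most $\|\zeta\|_2^2$. The argument then holds with $\|e\|_1+\|\zeta\|_1$ in place of $\|e\|_1$. We take $\zeta$ to be the zero-sum part of that leaf's actual estimation error, so that $\mathbb E\|\zeta\|_1\le C\sigma$.

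All remaining target errors have standard deviation at most $\sigma/\sqrt Q$. Apply the argument to $e=\Pi e_{t-1}$, which is at $\ell_1$ distance $|\tau_{t-1}|$ from $e_{t-1}$. Lemma 2(a) accounts for this change of the parent value. Lemma 2(b) accounts for the remaining target errors. We put these errors, the $\zeta$ term, the rounding, and the event $\|\Pi e_{t-1}\|_1>c_mN$ into $\omega_t$. ∎

**The initial error.** Let $\xi\in Z$ be the error of the root's BLUE given the public total. Then $\mathbb E\|\xi\|_1\le m\sigma$, and $\mathbb E\|e_0-\xi\|_1\le m+1$ for large $N$.

The covariance of $\xi$ is the inverse of $\Lambda_{v_0}$ restricted to $Z$. Sending $f\in Z$ to the root's empty leaf shows that $\Lambda_{v_0}(f)\le2\|f\|_2^2/\sigma^2$. For any linear functional $\ell$, the Cauchy–Schwarz inequality gives $\operatorname{Var}\ell(\xi)\ge\ell(f)^2/\Lambda_{v_0}(f)$. If all variances are at least 1, Fact 2 now yields

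$$\mathbb E|\ell(\xi)|\ge\frac{c_0\sigma|\ell(f)|}{\sqrt2\,\|f\|_2}\qquad(0\ne f\in Z).\tag{S5}$$

*Proof of Theorem 3(a).* Use the polygon sequence with $\alpha_t=t$, and let $\sigma^2\ge Q^{h+1}$. We have $\tau_0=0$, and $\mathbb E\|e_t\|_1=O_{m,h}(\sigma)$ by Theorem 2(b). Induction with Lemma 6 gives, for $t<h$,

$$\mathbb E|\tau_t|+\mathbb E\|e_t-K_t\cdots K_1\xi\|_1=O_{m,h}(\sigma/\sqrt Q+1).$$

Apply (S5) with $f=\varphi_{a_1+s}$ and $\ell(e)=\langle K_{h-1}\cdots K_1e,\ \varphi_{a_{h-1}+1}\rangle$. By (S4) and $\|\varphi_a\|_\infty\le1$,

$$\mathbb E\|K_{h-1}\cdots K_1\xi\|_1\ge\tfrac12c_0\sqrt m\,\gamma_m^{h-1}\sigma.$$

Taking $Q$ large proves the claim with $c=c_0/4$. ∎

#### §4.3. Bounded variance ratios

With a fixed $Q$, the approximation error does not shrink as the depth grows. The next lemma shows that the growth survives it.

**Lemma 7.** Let $\ell$ be a linear functional, and let $d$ be a vector with $\|d\|_1=2$ and $|\ell(d)|>\lambda>1$. Let $C_1,\beta>0$. There are $\delta,c>0$ such that the following holds. Suppose that integrable random vectors $f_k$ and random variables $b_k,\omega_k\ge0$ satisfy $b_0=0$ and

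$$\|f_{k+1}-\ell(f_k)d\|_1\le\delta\|f_k\|_1+C_1b_k+\omega_k,\qquad b_{k+1}\le b_k+\delta\|f_k\|_1+\omega_k,$$
$$\mathbb E|\ell(f_0)|\ge\beta\sigma,\qquad\mathbb E\|f_0\|_1\le\sigma/\beta,\qquad\sum_k\lambda^{-k}\mathbb E\omega_k\le\delta\sigma.$$

Then $\mathbb E\|f_k\|_1\ge c\lambda^k\sigma$ for every $k$.

*Proof.* Let $M$ be the norm of $\ell$ on $\ell_1$. Put

$$\varepsilon=\tfrac12\min(|\ell(d)|-\lambda,\ \beta^2),\qquad C_2=\frac{(M+\varepsilon)C_1}{\lambda-1},\qquad C_3=M+\varepsilon+C_2.$$

Choose $\delta$ with $C_3\delta\le\min(\varepsilon,\beta/4)$, and define $\Psi_k=|\ell(f_k)|-\varepsilon\|f_k\|_1-C_2b_k$. The two recursions give

$$\Psi_{k+1}\ge(|\ell(d)|-2\varepsilon)|\ell(f_k)|-C_3\delta\|f_k\|_1-\lambda C_2b_k-C_3\omega_k\ge\lambda\Psi_k-C_3\omega_k.$$

Since $\mathbb E\Psi_0\ge\beta\sigma/2$, we obtain $\mathbb E\Psi_k\ge\lambda^k\beta\sigma/4$. Finally, $\Psi_k\le M\|f_k\|_1$. ∎

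*Proof of Theorem 3(b).* Let $K^{(L)}=K_L\cdots K_1$ for the polygon sequence. The vectors $\mathbf 1_i-\mathbf 1_j$ span $Z$. By (S4), some $d=\mathbf 1_i-\mathbf 1_j$ therefore has $\|K^{(L)}d\|_1=\Omega_m(\gamma_m^L)$.

The maximum of $|f(A)|$ over sets with $i\in A$ and $j\notin A$ is a norm on $Z$. So for one such $A$, the functional $\ell(e)=(K^{(L)}e)(A)$ has $|\ell(d)|=\Omega_m(\gamma_m^L)$. Fix $L$ so that $|\ell(d)|>\lambda:=\gamma^{L+2}$.

Repeat the following period of $L+2$ pairs, with exponents $\alpha=1,\dots,L+2$, and truncate at depth $h$.

1. The first $L$ pairs are those of the polygon sequence.
2. In the next pair, the only non-singleton part of $\mathcal R$ is $\{i,j\}$, and $\mathcal U=\{A,B\setminus A\}$. Its projection sends $f\in Z$ to $f(A)d$.
3. In the last pair, $\mathcal R=\{B\}$ and $\mathcal U$ consists of singletons. Its projection is the identity on $Z$.

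The requirement on the exponents holds, and the product of the projections over one period is $e\mapsto\ell(e)d$.

For $k(L+2)<h$, put $f_k=e_{k(L+2)}$ and $b_k=|\tau_{k(L+2)}|$. Composing Lemma 6 over a period, and using $|\tau_t|\le\|e_t\|_1$ to bound the intermediate errors, gives the recursions of Lemma 7. In them, the coefficient of $\|f_k\|_1$ is $CQ^{-1/2}$, and $\mathbb E\omega_k\le C(\sigma/\sqrt Q+1)$. The constants $C$ and $C_1$ depend only on $m$ and $L$.

By (S5) with $f=d$, the conditions on $f_0$ hold for large $\sigma$, with $\beta$ depending only on $m$. Take $Q$ large and $\kappa=Q^{L+3}$. Lemma 7, applied at the last complete period, proves the claim. ∎

### §5. The redistricting workload

**Theorem 4.** Fix $\nu_1,\dots,\nu_{11}\in(0,1]$, and measure the $i$th redistricting query type with variance $\nu_i\sigma^2$ at every node. There are $\lambda>1$ and $c,C,\sigma_0>0$, depending only on the $\nu_i$, with the following property. For every $h\ge5$ and $\sigma\ge\sigma_0$, there is an instance on an unbalanced binary tree of depth $h$, with structural zeros only on whole housing types, such that under the standard schedule:

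- BlueDown's expected $\ell_1$ error on the housing-type counts of some node is at least $c\lambda^h\sigma$;
- TopDown satisfies $\mathbb E\|e_v\|_1\le Ch\sigma$ at every node.

*Proof.* Use four housing types, excluding nursing facilities. Each type has 252 buckets.

The tree has a spine $v_0,\dots,v_h$, whose last node is a leaf allowing all four types. Each $v_t$ with $t\ge1$ has one leaf sibling. The tree is described by the *word* that lists these siblings' sets of allowed types. Every allowed bucket of every leaf holds $N$ people.

*Removing the inequalities.* Suppose all noise values are at most a sufficiently small multiple of $N$. By induction down the tree, the solutions computed without inequalities are then non-negative, so they are the actual solutions. The complementary event has probability $O(N^{-2})$, and errors are always $O(N)$ because the root total is fixed. This event therefore contributes $o(1)$ as $N\to\infty$, and we may ignore the inequalities. The same applies to occupancy bounds if each allowed type in each leaf has $N$ facilities.

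*Reducing to four buckets.* Multiply all weights by $\sigma^2$, and let $\Gamma$ be the matrix of the per-node quadratic form. It is a sum of Kronecker products whose factors on the other three attributes are identity or all-ones matrices. Hence $\Gamma$ preserves $\mathbb R^4\otimes\mathbf 1$ and its orthogonal complement.

The constraints split in the same way, and the complement has zero housing-type counts. These counts therefore evolve as in a four-bucket problem with per-node form $q(z)=\Gamma(z\otimes\mathbf 1/252)$, with rounding errors of size $O(1)$.

The matrix $q$ is positive definite. All its entries are positive, because the total is measured. Its inverse has a negative off-diagonal entry, since otherwise $(qq^{-1})_{12}>0$. Label the types so that

$$\theta:=-(q^{-1})_{34}/(q^{-1})_{44}>0.$$

*The word.* The *absorber* is the word $\{1\},\{2\},\{3\},\{4\}$. Fix an integer $n\ge3$. For a set $J$ of types with $i\in J$ and $j\notin J$, the *phase* $(i,j;J)$ consists of the pair $\{i,j\}$, then $n$ singletons cycling through $J$, then an absorber. Our word begins with an absorber and then repeats the period

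$$(2,3;\{1,2\}),\qquad(1,3;\{1,2,4\}),\qquad(4,2;\{1,3,4\}),$$

truncated at length $h$. Below, $C$ depends only on $q$, and $C_n$ may also depend on $n$.

In the definition of $\Lambda_v$, any vector can be carried down the spine and deposited in the next complete absorber or in $v_h$. Thus $q\preceq\Lambda_v\preceq C_nI$ on the spine, and $\Lambda_{v_0}\preceq CI$.

*One period.* Let $T_t$ be the linear map from the error at $v_{t-1}$ to the error at $v_t$, for a two-pass step with exact targets and no rounding. The TOTAL pass splits the total error in positive proportions, so $|\mathbf 1^\top T_te|\le|\mathbf 1^\top e|$. Comparison with the assignment that puts the leaf's share in one type gives $\|T_t\|\le C_n$.

For $e\in Z$, both children receive total error zero. If the leaf allows a single type, then $T_te=e$.

Now consider the first step of a phase $(i,j;J)$, with spine child $u$. Define

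$$q_J(e)=\min\{q(z):z_k=e_k\text{ for all }k\notin J\}.$$

We claim that

$$nq_J(e)\le\Lambda_u(e)\le nq_J(e)+C\|e\|_2^2.\tag{S6}$$

For the lower bound, the coordinates outside $J$ cannot change during the next $n$ levels. For the upper bound, use the first $|J|$ singleton leaves to change $e$ into the minimizer $z$. Then carry $z$ to the absorber and deposit it there.

Put $g=\mathbf 1_i-\mathbf 1_j$. The step returns $e+yg$, where $y\in\mathbb R$ minimizes $\Lambda_u(e+yg)+y^2q(g)$. By (S6), the matrix $\Lambda_u/n$ is within $C/n$ of $q_J$. Since $q_J(g)>0$, this $y$ is within $C\|e\|_1/n$ of the minimizer of $q_J(e+yg)$. In the limit $n\to\infty$, the three phases therefore act as follows.

1. The first sets $e_3$ to $-\theta e_4$ and compensates in $e_2$.
2. The second moves all of $e_3$ into $e_1$.
3. The third moves all of $e_2$ into $e_4$.

So on $Z$, the product of the $T_t$ over one period is within $C/n$ of the map

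$$e\mapsto\ell(e)d,\qquad\ell(e)=e_1-\theta e_4,\qquad d=\mathbf 1_1-\mathbf 1_4.$$

Here $\ell(d)=1+\theta>1$.

*Noise and rounding.* Run BlueDown twice, with independent noise at the root and identical noise elsewhere. Let $D_t$ be the difference of the housing-type outputs at $v_t$. The targets below the root agree in the two runs. Hence, for $t<h$,

$$D_t=T_tD_{t-1}+O(1),\qquad|\mathbf 1^\top D_t|=O(t+1).$$

Let $f_k$ be this difference after the initial absorber and $k$ complete periods, at a depth less than $h$. Then

$$\|f_{k+1}-\ell(f_k)d\|_1\le(C/n)\|f_k\|_1+C_n(k+1).$$

Moreover, $f_0$ is within $C_n$ of $(\Lambda_{v_0}|_Z)^{-1}\Pi\zeta$. Here $\zeta$ is the difference of the root's weighted noise terms in the two normal equations, and it has covariance $2\sigma^2q$. Since $q\preceq\Lambda_{v_0}\preceq CI$, Fact 2 gives the conditions of Lemma 7 on $f_0$ for large $\sigma$, with $\beta$ independent of $n$.

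Apply Lemma 7 with $b_k=0$ and growth factor $1+\theta/2$, choosing first $n$ and then $\sigma_0$ large. We obtain

$$\mathbb E\|f_k\|_1\ge c(1+\theta/2)^k\sigma.$$

The expected error of a single run is at least half of this. A period has $3n+15$ levels, so the first claim holds with $\lambda=(1+\theta/2)^{1/(3n+15)}$.

*TopDown.* Work with the full tables and the norm $\|e\|_\Gamma=\sqrt{e^\top\Gamma e}$. In a two-pass step with exact measurements, each child receives half of the parent's total error $\tau$. Compare the optimum with the assignment that gives the leaf $\tau/2$ in one bucket and gives the rest of $e$ to the spine. This shows that the new spine error satisfies

$$\|e'\|_\Gamma\le\|e\|_\Gamma+O(|\tau|).$$

In the final one-pass step, giving all of $e$ to the spine shows that $\|e'\|_\Gamma\le\|e\|_\Gamma$.

Each step is linear in the parent's error and the noise, and there are finitely many kinds of step. Noise and rounding therefore add $O(\sigma)$ in expectation. Since the total error halves at each two-pass step, $\mathbb E|\tau_t|=O(\sigma)$ for $t<h$. Summing gives expected error $O(h\sigma)$ along the spine. The error at any other node is a difference of two spine errors. ∎

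### §6. Additional related work

Two-pass least squares on trees goes back to Hay et al. (7). It was extended to census workloads by Cumings-Menon and Zhuravlev (8) and by Ghazi et al. (2). Their optimality theorems concern the linear estimator and are unaffected by our results. Cohen et al. (9) and Lebeda, Pagh and Sejer (10) compute the error of top-down methods without non-negativity.

The closest antecedent of Theorem 1 is the work of Boninsegna and Silvestri (11). They prove an error bound polynomial in the depth for a non-negative top-down method with one count per node and a Chebyshev objective. Theorem 1 treats the least-squares objective with buckets, totals and structural zeros. Projecting an unbiased estimate onto feasible tables is a standard idea, and we claim only the bound for the repair.

Abowd et al. (3) prove logarithmic lower bounds for all private mechanisms that output microdata, and they study sequential fitting of prioritized queries. Zhu, Van Hentenryck and Fioretto (12) analyze the bias of non-negative projections. Our lower bounds are exponentially larger than those of (3), but they apply to BlueDown specifically.

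Several of our tools are classical. The network view of combining covariances is that of Anderson and Duffin (13). Lemma 1 is an exchange argument of the kind used in convex flow sensitivity analysis (5, 6). Bounding matrix products by an adapted norm goes back to Rota and Strang (14), and sine weights appear in the discrete Wirtinger inequalities (15). The potential in Lemma 7 is a Chetaev function (16).
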